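# Teaching Finite-Trace Temporal Tasks with Logarithmic-Length Episodes in Deterministic Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Trimbach, Lee, Ho, and Littman showed how to teach an agent a temporal-logic mission through a curriculum of lessons with unreliable feedback. Their guarantee depends on the length $m$ of the trajectories that tell candidate tasks apart, and the error rate it tolerates is below $1/(2m)$. We show that for their curricula $m$ can be exponential in the number of subformulas, and we remove the dependence on $m$.

We work in a fixed, known, finite deterministic environment in which the agent can restart anywhere, wait, and move back and forth between two differently labeled states. Tasks are formulas of linear temporal logic without the next operator, judged on the finite trajectory at a random expiry time. In this setting, every mission with $d$ distinct subformulas can be taught exactly in $O(d)$ lessons, using episodes of $O(\log d)$ steps. With up to $n$ adversarial errors per lesson, training takes $O(d(n+\log d))$ steps. With random errors at any fixed rate below $1/2$, it takes $O(d\log d)$ steps and succeeds with high probability. The learner, given bounds on $d$ and on the errors, runs in polynomial time and does no planning. A three-state environment requires $\Omega(d\log d)$ steps even with perfect feedback.

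**KEYWORDS:** learning from evaluative feedback; curriculum learning; machine teaching; linear temporal logic

## 1 INTRODUCTION

A trainer who can only approve or disapprove of a robot's actions has a narrow channel through which to convey a complicated job. Curricula help, because each lesson need only add a little to what the robot already knows. A difficulty remains when a job has clauses that rarely apply. Two patrol rules may prescribe the same behavior until a long and particular sequence of events has occurred. It would seem that the robot must act out that sequence to find out which rule its trainer intends. We show that, with a suitable curriculum, it need not.

Our starting point is the work of Wang et al. [12]. Their agent learns a mission in linear temporal logic (LTL) over a series of rounds, each of which applies a template to tasks learned earlier. Their main theorem, Theorem 3, asserts training time polynomial in the size of the mission. It rests on their Theorem 1, which assumes that the candidate tasks of a round can be distinguished by trajectories of length $m$. To overcome $n$ errors, the proof spends up to $(2n+1)m$ steps on every candidate. No bound on $m$ is given, and we show that no polynomial bound holds for their decomposition.

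Teaching a concept one gate at a time goes back to Rivest and Sloan [8]. Trimbach and Littman [11] obtain related results with a teacher who only filters examples. Recently, Rajaraman et al. [7] used a curriculum of short instances to learn long runs of a semiautomaton. These three works guarantee accuracy under a distribution of inputs. Here the learned task must be correct on every trajectory.

We keep the round structure of [12] and six of its templates, and we change the curriculum and the testing schedule. Under the assumptions of Sections 2 and 3 (a deterministic environment with waiting and a reversible move, and a single expiry time per task), we obtain the following.

| | Wang et al. [12] | This paper |
|---|---|---|
| Distinguishability of candidates | assumed | ensured by the curriculum |
| Episode length | $m$, which can be exponential | $O(\log d)$ |
| Steps with $n$ errors per round | $(2n+1)m$ per candidate per round | $O(d(n+\log d))$ in total |
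| Error rate | below $1/(2m)$ | any fixed rate below $1/2$ for random errors, in $O(d\log d)$ steps |
| Lower bound on steps | none | $\Omega(d\log d)$ |

Such bounds would be easy to obtain if the trainer could spell out the formula in an agreed code. Our agent has no decoder. It keeps a candidate that agrees with the feedback, and in all but four rounds it may keep any such candidate.

## 2 PROBLEM DEFINITION

The environment $M$ is a finite deterministic Markov decision process, known to both parties, whose states are labeled with sets of propositions. We assume two things about it.

1. Every state has a *wait* action that leaves the state unchanged.
2. There are states $s_0,s_1$, each reachable from the other in one step, and a proposition $p$ that is false in $s_0$ and true in $s_1$.

A deterministic grid with a stay action and a landmark next to a free cell qualifies. Constants in $O(\cdot)$ may depend on $M$, and they do so only polynomially in its size.

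A *history* is a nonempty finite path of states. A task $\varphi$ assigns a value $\varphi(h)\in\{0,1\}$ to each history $h$. For a fixed $0<\gamma<1$, the task expires after each step with probability $1-\gamma$, and it succeeds if the history at expiry satisfies it. If action $a$ extends $h$ to $h'$, the best achievable probability of success is
$$Q_\varphi(h,a)=(1-\gamma)\varphi(h')+\gamma\max_{a'}Q_\varphi(h',a').$$
The correct feedback is positive when $a$ maximizes $Q_\varphi(h,\cdot)$ and this maximum is nonzero. Otherwise it is negative. In particular, no action is approved once the task has become impossible.

Training proceeds in *rounds*, each devoted to one task, its *lesson*. In a round the agent runs one or more nonempty *episodes*, choosing their starting states and lengths. (Expiry defines the objective and does not interrupt training.) Every step receives one feedback signal. When the agent ends the round, the trainer starts the next one or announces that training is over. There is no other communication. Our cost is the total number of steps, which also bounds the number of incorrect actions.

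We consider two kinds of error. With *$n$ adversarial errors*, at most $n$ signals in each round are wrong. With *random errors of rate $\eta$*, each signal is wrong with probability at most $\eta$, conditionally on the past.

## 3 REPRESENTING TASKS

Tasks are built from propositions with $\neg,\wedge,\vee,\Diamond,\Box$, and $\mathcal U$, the operators used in [12]. We read them on finite histories [1]. Thus $\Diamond X$ holds if some suffix satisfies $X$, and $\Box X$ holds if every suffix does. The formula $X\,\mathcal U\,Y$ holds if some suffix satisfies $Y$ and every longer suffix satisfies $X$. Suffixes are nonempty and include the history itself.

Following [6], the implementation in [12] lets each temporal operator expire separately. Here all operators expire together, and our results concern this semantics.

The *size* of a formula is its number of distinct subformulas, which is at most its length. Formulas are *equivalent*, written $X\equiv Y$, if they agree on every history of $M$. Equivalent formulas have the same optimal policies. Since suffixes of histories are histories, equivalent formulas can also be substituted for one another.

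Identifying temporal formulas from examples has known limits. Building on Fortin et al. [2], ten Cate et al. [10] classify the operator fragments of LTL whose formulas are determined by finitely many labeled finite words. No fragment containing $\mathcal U$ has this property. Xu et al. [13] teach parametric temporal formulas by demonstrations to learners with preferences. Roy and Huang [9] learn finite-trace LTL by distinguishing queries and leave noisy labels for future work. In these works the examples concern the target formula itself. Theorem 4 shows that such examples may have to be exponentially long.

We use only one property of the feedback.

**Remark 1.** *The correct feedback for waiting after history $h$ is $\varphi(h)$.*

Indeed, repeating a state does not change the value of any formula, by induction on the formula. If $\varphi(h)=1$, waiting forever succeeds with certainty, so waiting is approved. If $\varphi(h)=0$, then $Q_\varphi(h,\text{wait})=\gamma\max_aQ_\varphi(h,a)$, which is either zero or not maximal.

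## 4 TRAINING ALGORITHM

The agent's known formulas $K$ are initially the propositions, and each round adds one. The *hypotheses* $\tau(K)$ are given by Figure 1. A *curriculum* for a mission $\Phi^*$ is a sequence of lessons, each obtained by one template from the propositions and earlier lessons, whose last lesson is equivalent to $\Phi^*$. Every lesson is then a temporal formula in the sense of [12].

| Operands (possibly equal) | Derived formulas |
|---|---|
| propositions or earlier lessons | $\Diamond X,\quad \Box X,\quad X\,\mathcal U\,Y$ |
| earlier lessons | $\neg X,\quad X\wedge Y,\quad X\vee Y$ |

**Figure 1: The templates. They are numbers 1–3 and 9–11 of [12].**

Let $d\ge2$ be a known bound on the size of the mission. For a sufficiently large constant $C$, set
$$B=2\lceil C\log d\rceil,\qquad k=6B,\qquad \varepsilon=2^{-55},\qquad \Delta=\lceil\varepsilon B/8\rceil .$$

The *side* of a history is the value of $p$ in its last state. Its *level* is the number of times $p$ changes value along it, capped at $k-1$. Its *profile* consists of its first state, side, and level. The agent uses the following *tests*:

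- the *shuttle histories* $\sigma_{c,j}$, for $c\in\{0,1\}$ and $0\le j<k$, which alternate between $s_0$ and $s_1$, have $j+1$ states, and end in $s_c$;
- one shortest history $h_t$ of each profile $t$ that occurs;
- every history obtained by putting one state in front of some $h_t$.

The profile of $sh$ is determined by $s$ and the profile of $h$. Hence the suffixes of $h_t$ have distinct profiles, and breadth-first search finds $h_t$. There are $O(\log d)$ tests, each of length $O(\log d)$.

By Remark 1, the agent can ask for the lesson's value on a test by executing the test and then waiting. A *sweep* consists of two episodes, started at $s_0$ and $s_1$. In each, the agent makes $k-1$ moves between these states, waiting once at the start and once after each move. A sweep asks about all shuttle histories in fewer than $4k$ steps.

**Algorithm 1** Learning from short episodes

```
Input: size bound d, error bound n
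K ← the propositions
while the trainer has not finished do
    perform r = ⌈(2n+1)/Δ⌉ sweeps
    give each hypothesis in τ(K) one strike per answer it contradicts
    discard the hypotheses with more than n strikes
    while two survivors disagree on some test do
        ask about that test 2n+1 times, in separate episodes
        discard the survivors that contradict the majority
    end while
    if the conjunction or disjunction of the last two learned formulas survives
        then choose such a survivor
    else if the negation of the last learned formula survives
        then choose it
    else choose any survivor
    add the chosen formula to K
end while
return the last chosen formula
```

Strikes and repeated tests come from [12]. Breaking ties by a fixed preference is the idea of preference-based teaching [3, 13].

Call a lesson *isolated* if every hypothesis that agrees with it on all tests is equivalent to it. The tests then form a teaching set [4] for the lesson. Call it *well separated* if every inequivalent hypothesis disagrees with it on at least $\Delta$ shuttle histories.

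**Theorem 1.** *Suppose that the lesson is equivalent to a hypothesis and that at most $n$ signals in the round are wrong. Then the final survivors are exactly the hypotheses that agree with the lesson on all tests. The round takes $O((n+1)\log^2d)$ steps, and only $O(n+\log d)$ steps if the lesson is well separated.*

The subformulas of a mission need not be isolated. The main work is to replace them by lessons that are.

**Lemma 2.** *Every mission of size at most $d$ has a curriculum of $O(d)$ lessons with these properties.*

1. *All but $O(\sqrt d\log d)$ lessons are well separated.*
2. *All but at most four lessons are isolated. For each exception, the choice rule of Algorithm 1, applied to the hypotheses that agree with it on all tests, selects an equivalent formula.*

*A randomized polynomial-time algorithm produces such a curriculum with probability at least $1-1/d$.*

The idea is that all suffixes of a history have the same side. No template can therefore move information between sides, and a lesson can do two independent jobs. On one side it computes a subformula of the mission. On the other it carries a *signature* that depends only on the level and can be read in one sweep. We design signatures so that a hypothesis with the right signature must also have the right subformula, even on histories the agent never sees.

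Teaching the mission in this way twice, with the sides exchanged, covers all histories. A constant number of further lessons removes the signatures and joins the two halves.

**Theorem 3.** *Let the environment, semantics, and feedback be as in Sections 2 and 3. Every mission $\Phi^*$ of size at most $d$ has a curriculum of $O(d)$ lessons for which the following hold.*

1. *With $n$ adversarial errors per round, Algorithm 1 returns a formula equivalent to $\Phi^*$ after $O(d(n+\log d))$ steps.*
2. *With random errors of known rate $\eta<1/2$, Algorithm 1 with repeated episodes returns such a formula within*
$$O\!\left(\frac{d\log(d/\delta)}{(1-2\eta)^2}\right)$$
*steps, with probability at least $1-\delta$.*

*Every episode has $O(\log d)$ steps. The agent's computation is polynomial in $d$ and the number of steps, and it uses no planner or satisfiability solver.*

Theorem 3 combines the single-round guarantee of Theorem 1 with the curriculum of Lemma 2. We next show that a new curriculum was necessary and that the number of steps is optimal.

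## 5 LOWER BOUNDS

### 5.1 Teaching by subformulas

**Theorem 4.** *For every $\ell\ge1$ there is an environment as in Section 2, with $\ell+3$ states, and two temporal missions of size $O(\ell)$ and length $O(\ell^2)$ such that:*

1. *they have different optimal behavior, but receive the same correct feedback throughout every episode of fewer than $2^\ell$ steps;*
2. *their decompositions according to Lemma 2 of [12] differ only in the last lesson.*

*With these decompositions and error-free feedback, any agent whose episodes have fewer than $2^\ell$ steps fails on one of the missions with probability at least $1/2$.*

Theorem 3 teaches both missions in a number of steps polynomial in $\ell$.

One of the two missions is equivalent to a formula that is a hypothesis in every round. So no curriculum for the other can have a last lesson that is isolated by short tests. Some rule for breaking ties is therefore unavoidable.

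### 5.2 Arbitrary curricula

**Theorem 5.** *There is a three-state environment as in Section 2 with the following property. Suppose that an agent and a choice of curricula learn each mission of size at most $d$, up to equivalence, within $N$ steps with probability at least $1/2$. Then $N=\Omega(d\log d)$, even with error-free feedback.*

Thus Theorem 3 is optimal up to a constant factor for $n=O(\log d)$. It is also optimal for fixed $\eta$ and $\delta=1/\mathrm{poly}(d)$.

## 6 CONCLUSION AND FUTURE WORK

In deterministic environments with waiting and a reversible move that changes a label, short episodes suffice to teach any finite-trace task built from the operators of [12]. No distinguishability assumption is needed, and a fixed rate of random errors below $1/2$ costs only a constant factor.

The result is asymptotic, and the constants in our proof are very large. The curricula are generated by an algorithm, and we do not claim that an unaided person would find them. We bound the cost of learning the mission and leave aside the cost of planning for it afterwards. Natural next questions are whether the result extends to stochastic transitions and to separately expiring operators, and whether $O(d)$ steps suffice when $d$ is the length of the formula.

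## A APPENDIX

### A.1 Proof of Theorem 1

A hypothesis that agrees with the lesson on all tests receives at most $n$ strikes. It also survives every vote, since every majority is correct. At least one such hypothesis exists. When the inner loop ends, all survivors agree with it on all tests, which proves the first statement.

The sweeps take fewer than $4kr=O(n+\log d)$ steps. Each of the $O(\log d)$ tests is voted on at most once, at a cost of $O((n+1)\log d)$ steps.

If the lesson is well separated, each inequivalent hypothesis receives at least $r\Delta-n\ge n+1$ strikes. The survivors of the sweeps are then all equivalent, so no vote takes place. ∎

### A.2 Proof of Lemma 2

The curriculum consists of a primer, two passes through the mission, and a few merging lessons. Random choices affect which formulas are taught, but not the number of lessons or their roles. We can therefore take union bounds over lessons and hypotheses, indexed by position.

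#### A.2.1 Preparing the mission

Choose $\Psi\in\{\Phi^*,\neg\Phi^*\}$ so that
$$F=\{j:\Psi(\sigma_{1,j})=1\}$$
has at least $k/2$ elements. Rewrite $\Psi$ using only $\neg,\vee,\mathcal U$, by De Morgan's law, $\Diamond X\equiv(\neg X)\,\mathcal U\,X$, and $\Box X\equiv\neg\Diamond\neg X$.

Working upward, replace $X\vee X$ and $X\,\mathcal U\,X$ by $X$, and merge identical subformulas, treating $X\vee Y$ and $Y\vee X$ as identical. Put two negations on top, so that $\Psi$ is not a proposition.

The *nodes* are the subformulas of $\Psi$ together with
$$\neg\Psi,\qquad \neg\neg\Psi,\qquad y=\Psi\vee\neg\neg\Psi,\qquad z=\Psi\,\mathcal U\,\neg\neg\Psi .$$
There are $O(d)$ nodes, and $y\equiv z\equiv\Psi$. Propositions are *leaves*, and the other nodes are *gates*.

Give each node $v$ a *name* $\nu(v)$, an ordered set of three indices. Gates receive distinct names of the form $\{(1,i),(2,j),(3,i+j)\}$ with $i,j\in\mathbb Z_b$, where $b=O(\sqrt d)$. Each leaf receives three indices used nowhere else. There are $O(\sqrt d)$ indices, and:

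> **(N)** Two names share at most one index, so no name is covered by two others. A leaf's name is disjoint from all other names.

This is a small superimposed code in the sense of Kautz and Singleton [5].

#### A.2.2 Signatures

Pass $c\in\{0,1\}$ has *content side* $c$ and *signature side* $1-c$. The *content* of a formula is its restriction to histories of side $c$. Templates act separately on the two sides. The passes use independent copies of the following random choices.

Divide the $k$ levels of the signature side into $B$ *blocks* of six consecutive levels. Each block consists of two *cells* of three consecutive levels, called in increasing order the *floor*, the *lower* level, and the *upper* level. In each block, a fair coin decides which cell is called *first* and which *second*.

For each cell and index $i$, draw independent fair bits $x_i^-$ and $x_i^+$, the lower and upper bits. For a set $J$ of indices, write $x_J^\pm=\bigvee_{i\in J}x_i^\pm$.

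A *cell function* gives the lower and upper values of a cell as functions of that cell's bits. For $L\subseteq H$, define the cell function $\langle L,H\rangle$ by
$$\text{lower value}=x_L^-,\qquad \text{upper value}=x_L^+\vee(x_H^+\wedge x_L^-).$$
Put $[J]=\langle J,J\rangle$, whose values are $x_J^-$ and $x_J^+$. Put $[v]=[\nu(v)]$ and $0=[\emptyset]$, and let $1$ be the constant cell function. For a gate $v$, define
$$g_v=\begin{cases}\neg[u]&\text{if }v=\neg u,\\ [\nu(u)\cup\nu(w)]&\text{if }v=u\vee w,\\ \langle\nu(w),\,\nu(u)\cup\nu(w)\rangle&\text{if }v=u\,\mathcal U\,w.\end{cases}$$

A formula has *signature* $(f,g)$ if, on the signature side, it depends only on the level, is false on floors, and is given by $f$ on first cells and by $g$ on second cells. We call $f$ and $g$ its first and second *parts*.

The following formulas will be available before the pass begins.

- *Markers*, with signatures $([\{i\}],0)$ and $(0,[\{i\}])$ for each index $i$, and content false.
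- Two *masks*, with signatures $(1,0)$ and $(0,1)$, and content true.
- For each leaf $v$ and nonempty prefix $J$ of $\nu(v)$, a *leaf entry* with signature $([J],0)$ and content $v$.

Write $D_v$ for the lesson with signature $([v],0)$ and content $v$. For a leaf, it is the last leaf entry. Gates are processed after their operands. Gate $v$ has the following lessons, all with content $v$. The set $J$ runs through the four prefixes of $\nu(v)$, starting with $\emptyset$.

| Type | Signature | Construction |
|---|---|---|
| 0 (only for $v=\neg u$) | parts $\neg[u]$ and $1$, but true on floors | $\neg D_u$ |
| 1 | $(g_v,[J])$ | Start with $D_u\vee D_w$, or $D_u\,\mathcal U\,D_w$, or the conjunction of the type 0 lesson and mask $(1,0)$. Add three markers by disjunction, one at a time. |
| 2 | $([J],[v])$ | Conjoin with mask $(0,1)$. Add three markers by disjunction, one at a time. |
| 3 | $([v],0)$ | Conjoin with mask $(1,0)$. This is $D_v$. |

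To check the until case, suppose that $X$ and $Y$ depend only on the level on a given side. Then so does $Z=X\,\mathcal U\,Y$, and
$$Z_0=Y_0,\qquad Z_j=Y_j\vee(X_j\wedge Z_{j-1}).\tag{1}$$
The reason is that the suffixes of a history pass through the levels in decreasing order without skipping any. This includes the capped level. For $D_u\,\mathcal U\,D_w$, equation (1) gives signature $(g_v,0)$. Equation (1) also holds for arbitrary $X,Y$ when the subscript $j$ denotes the value on the shuttle history of level $j$ on a given side.

The *entries* of a pass are its markers, masks, leaf entries, and the gate lessons taught so far.

Pass 1 processes the gates of $\Psi$ and ends with $D_\Psi$, which we call $E_0$. Pass 0 processes all gates, ending with $y$ and $z$, with one change. It postpones $D_y$, stops $z$ at the lesson with signature $(0,[z])$, and then teaches $D_y$. The conjunction $G$ of these last two lessons equals $\Psi$ on side 0 and is false on side 1.

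#### A.2.3 The order of the lessons

Partition the levels of side 1 into intervals $I_1,\dots,I_{12}$, each containing at least $\kappa=\lfloor k/24\rfloor$ elements of $F$. Draw a new fair *merging bit* for each of these levels.

For $1\le i\le6$, define $T_i$ as follows. On side 1, it equals the merging bit at the levels in $I_{2i-1}\cup I_{2i}$ and is true at all other levels. On side 0, it is false if $i\in\{3,6\}$ and true otherwise. Put
$$E_1=E_0\wedge T_1,\quad E_2=E_1\wedge T_2,\quad E_3=E_2\wedge T_3,$$
$$E_4=E_0\wedge T_4,\quad E_5=E_4\wedge T_5,\quad E_6=E_5\wedge T_6.$$
At each level of side 1, either $T_1,T_2,T_3$ are all true or $T_4,T_5,T_6$ are all true. So $E_3\vee E_6$ equals $\Psi$ on side 1, and it is false on side 0.

The curriculum is
$$\text{primer};\ \ \text{pass 1};\ \ E_1,E_2,E_4,E_5;\ \ \text{pass 0};\ \ G,\ \ E_3,\ \ G\vee E_3,\ \ E_6,\ \ (G\vee E_3)\vee E_6 .$$
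The last formula is equivalent to $\Psi$. If we chose $\Psi=\neg\Phi^*$, we append its negation.

#### A.2.4 The primer

Call a formula *local* if its value depends only on the profile of the history. Propositions are local.

**Claim 1.** *If a lesson $Z$ and all known formulas are local, then $Z$ is isolated.*

*Proof.* Let a hypothesis $\psi$ agree with $Z$ on all tests. We show by induction on length that they agree on every history. A one-state history is the unique shortest history of its profile, so it is a test.

For each template, $\psi(sh)$ is determined by $\psi(h)$ and the values of the operands on $sh$. Let $h$ have profile $t$. By induction, locality, and agreement on tests,
$$\psi(h)=Z(h)=Z(h_t)=\psi(h_t).$$
The histories $sh$ and $sh_t$ have the same profile, and the latter is a test. Hence $\psi(sh)=\psi(sh_t)=Z(sh_t)=Z(sh)$. ∎

The primer teaches the following formulas, one operator at a time.

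*Basic formulas.* Teach $q\,\mathcal U\,q\equiv q$ for each proposition $q$, and use this lesson wherever a Boolean template needs $q$. Teach $\neg p$, $\top=p\vee\neg p$, $\bot=\neg\top$, $e_1=\Diamond\Box p$, and $e_0=\neg e_1$. The formula $e_c$ says that the side is $c$.

*Levels.* Put $\theta_{c,0}=e_c$ and $\theta_{c,j}=\Diamond(\pi_{c,j}\wedge\theta_{c,j-1})$ for $1\le j<k$, where $\pi_{c,j}$ is $p$ if $c+j$ is odd and $\neg p$ otherwise. By induction, $\theta_{c,j}$ says that the side is $c$ and the level is at least $j$. Teach the level indicators $\lambda_{c,j}=\theta_{c,j}\wedge\neg\theta_{c,j+1}$, with $\lambda_{c,k-1}=\theta_{c,k-1}$, and their negations.

*Markers and masks of pass $c$.* Split the blocks into two halves. For each half, start from $\bot$ for a marker or from $e_c$ for a mask. Go through the levels of that half in order, taking the disjunction with the level's indicator if the desired value is 1 and with $\bot$ otherwise. Finally take the disjunction of the two results.

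We call the partial results *pieces*. On the signature side, a piece vanishes on one half of the blocks. On every block but at most one, it either vanishes by construction or coincides with its marker or mask.

*Leaf entries of pass $c$.* Start from $v\wedge e_c$ and add the three markers by disjunction.

*The formulas $T_i$.* For each of the two intervals, start from $e_1$ if $i\in\{3,6\}$ and from $\top$ otherwise. At each level $j$ of the interval, conjoin $\neg\lambda_{1,j}$ if the merging bit is 0 and $\top$ otherwise. Then conjoin the two results.

The primer has $O(\sqrt d\log d)$ lessons. All are local, so all are isolated by Claim 1.

#### A.2.5 Signatures determine content

Fix a pass and condition on all random choices other than its own coins and bits. Call a formula *fixed* in a block if its values on the block's six shuttle histories do not depend on those coins and bits. During the pass, every known formula other than its entries and pieces is fixed in every block. This includes the lessons of the other pass, which show their content on this side.

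We compare cell functions and signatures pointwise, over all assignments of the random bits. The parts that occur are $1$, the functions $g_v$, and the functions $[J]$ with $J$ inside a name. We record four facts about them.

**(F1)** $\langle L,H\rangle\le\langle L',H'\rangle$ exactly when $L\subseteq L'$ and $H\subseteq H'$. For necessity, compare the lower values, and then the upper values with all lower bits set to 1.

**(F2)** $\neg[u]$ is comparable only with itself, $0$, and $1$. This follows from the all-zero and all-one assignments and from (N).

**(F3)** The pair of parts of a gate lesson differs from that of every earlier entry. This follows from the table, (F1), (F2), and (N), since identical gates were merged.

**(F4)** If $f,f',g$ are parts and $f\wedge f'=g\neq0$, then $f=g$ or $f'=g$.

To prove (F4), suppose that $f,f'>g$. Neither is $1$, since the other would then equal $g$. By (F2), all three have the form $\langle L,H\rangle$. If $g=[J]$, the $H$-sets of $f$ and $f'$ strictly contain $J$. Set the upper bits in $J$ to 0 and all other bits to 1. Then $f\wedge f'$ has upper value 1 and $g$ has upper value 0, a contradiction. If $g$ belongs to a gate $u\,\mathcal U\,w$, then (F1) and (N) force $f=f'=[\nu(u)\cup\nu(w)]$, again a contradiction.

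Let $Z$ be a lesson of gate $v$. A hypothesis with operands $X$ and possibly $Y$ can agree with $Z$ on the six shuttle histories of a block only if the following *block condition* holds.

- For a Boolean template, its six values equal those of $Z$.
- For $\Diamond X$ or $\Box X$, the six values of $Z$ are monotone in the level.
- For $X\,\mathcal U\,Y$, we have $Y\le Z$ at all six levels, and (1) holds at the four non-floor levels.

The hypothesis *fits* if this condition holds for every assignment of the block's coin and bits.

**Claim 2.** *Suppose that each operand of a hypothesis is an earlier entry or is fixed in the block. If the hypothesis fits $Z$, then no operand is fixed and the hypothesis is equivalent to $Z$. If moreover $Z$ has type 3, the template is Boolean.*

*Proof.* The lesson $Z$ has a nonconstant part, and the coin can place that part in either cell. So $Z$ takes both values at each non-floor level. Its two floors have equal values, so $\Diamond$ and $\Box$ never fit.

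The negation of a fixed operand does not fit. A fixed operand of a fitting disjunction must be 0 at all non-floor levels, and one of a fitting conjunction must be 1 there. The other operand then has the parts of $Z$, which is impossible by (F3) and because $Z$ is not fixed.

Thus a fitting Boolean hypothesis has entries as operands. It equals $Z$ on the whole signature side, and only its content needs checking.

**Case 1: $Z$ has type 0, with $v=\neg u$.** A fitting negation has an operand of signature $([u],0)$, which must be $D_u$.

For a binary template, consider the lower level of the first cell. There $\neg x^-_{\nu(u)}$ must be the conjunction or disjunction of the operands' values. This includes $\mathcal U$, by (1), because $Z$ is true on the floor. Each operand's value is a constant, a disjunction of bits, or $\neg x^-_{\nu(u')}$ with $u'\ne u$. Among these, only constants are comparable with $\neg x^-_{\nu(u)}$. So no binary template fits.

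From now on $Z$ has type 1, 2, or 3, and is false on floors.

**Case 2: negation.** The operand is true on floors, so it is some $\neg D_u$. Then $Z$ has the signature of $D_u$, contrary to (F3).

**Case 3: conjunction.** Both operands are at least $Z$. By (F4), each nonzero part of $Z$ equals the corresponding part of some operand. Note that a second part that is at least $[v]$ equals $[v]$ or $1$.

- *$Z=(g_v,[J])$.* One operand has first part $g_v$. The earlier type 1 lessons of $v$ have shorter prefixes, so this operand is the type 0 lesson of $v$. The other has second part $[J]$, and first part $g_v$ or $1$ by (F2). By (F3) it is mask $(1,0)$.
- *$Z=(0,[v])$.* One operand has second part $[v]$, so it is $(g_v,[v])$. The other has second part $[v]$ or $1$, and its first part has zero conjunction with $g_v$. It is not a type 0 lesson, since $g_v\le[u']$ fails for every node $u'$. So it is mask $(0,1)$.
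- *$Z=([J],[v])$ with $J\neq\emptyset$.* One operand has first part $[J]$ and second part $[v]$ or $1$. No earlier entry has these parts.
- *$Z=([v],0)$.* One operand has first part $[v]$, so it is $([v],[v])$. The other has second part $0$ and, by (F3), a first part strictly above $[v]$. No gate with operand $v$ has been started, so (N) leaves only mask $(1,0)$.

Whenever a conjunction fits, it therefore joins a lesson of $v$ with a mask, and its content is $v$.

For the last two cases we list the earlier entries that are at most $Z$. Each is a marker, a lesson of $v$ of the same type with a shorter prefix, or one of the following:

- **(a)** when $Z$ has type 1 and $v=u\,\mathcal U\,w$, an entry $([J],0)$ of node $w$;
- **(b)** when $Z$ has type 1 and $v=u\vee w$, an entry $([J],0)$ of node $u$ or $w$, or a type 1 lesson of $u\,\mathcal U\,w$ or $w\,\mathcal U\,u$.

Indeed, masks and type 0 lessons are not below $Z$. A type 2 lesson of another gate is excluded by its second part. The remaining entries are restricted as stated by applying (F1), (F2), and (N) to their first parts.

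**Case 4: disjunction.** Both operands are on the list, and the content of every listed entry implies $v$. If one operand is a lesson of $v$, we are done. Suppose that neither is.

Two markers cannot give $Z$, which depends on at least three indices. In situation (a), both first parts are at most $[w]<g_v$, which is also impossible.

In situation (b), the $L$-sets of the two first parts must cover $\nu(u)\cup\nu(w)$. One of them contains two indices of $\nu(u)$. By (N), that operand has content $u$ or $w\,\mathcal U\,u$, and either is implied by $u$. Likewise, some operand has content implied by $w$. The content of the disjunction is therefore $u\vee w=v$.

**Case 5: $X\,\mathcal U\,Y$.** Since $Z$ is false on floors, (1) shows that $Y$ and $Z$ have the same lower values in both cells. Thus $Y$ is not fixed, and it is on the list.

Markers and lessons with shorter prefixes have the wrong lower values. So do the entries in (b), whose $L$-sets lie inside a single name. This leaves (a), with $v=u\,\mathcal U\,w$, $Y=D_w$, and $Z=(g_v,0)$. In particular, $Z$ does not have type 3.

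In the first cell, set all lower bits to 1 and the upper bits in $\nu(w)$ to 0. By (1), the upper value of $X$ must equal $x^+_{\nu(u)\setminus\nu(w)}$. So $X$ is not fixed, and its first part is some $\langle L,H\rangle$ with
$$H\setminus\nu(w)=\nu(u)\setminus\nu(w).$$
This set has at least two elements. By (N), $X$ is an entry of node $u$ or of a binary gate whose operands are $u$ and $w$.

In each case the content of $X$ agrees with $u$ wherever $w$ is false. Hence $X\,\mathcal U\,Y$ has content $u\,\mathcal U\,w$. On the signature side, both operands are false on floors. So $X\,\mathcal U\,Y$ is false there, and (1) shows that it equals $Z$ at the other levels. ∎

**Claim 3.** *With probability at least $1-1/(2d)$, all gate lessons are well separated. On the same event, the values of $E_0$ on the shuttle histories of side 0 are not monotone and differ from those of every earlier known formula.*

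*Proof.* Consider a gate lesson and a hypothesis of its round. If the operands are entries and the hypothesis fits, it is equivalent to the lesson by Claim 2.

Otherwise it fails to fit in at least $B/2-1\ge B/4$ blocks. If no operand is a piece, it fails in every block, by Claim 2 or because entries have the same form in all blocks. If an operand is a piece, use the half of the blocks on which that piece vanishes. The piece is fixed there. In all but at most one of these blocks, the other operand, if any, is fixed or coincides with an entry. Claim 2 then excludes a fit.

In a block where the hypothesis does not fit, some assignment violates the block condition. An entry involves at most nine indices, counting its two parts separately, and hence at most 18 bits of the block. The condition thus depends on at most 54 bits and the coin. It is violated with probability at least $\varepsilon=2^{-55}$, independently across blocks.

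By the Chernoff bound, fewer than $\varepsilon B/8$ blocks are violated with probability at most $e^{-\varepsilon B/32}$. Each violated block contains a shuttle history on which the hypothesis and the lesson disagree. There are $O((d+\sqrt d\,B)^3)$ pairs of a lesson and a hypothesis, so a union bound proves the first statement for large $C$.

The lesson $E_0$ has type 3. For every earlier $Y$, the hypotheses $\Diamond Y$ and $Y\,\mathcal U\,Y\equiv Y$ therefore have violated blocks on this event. That gives the second statement. ∎

#### A.2.6 Merging the passes

Consider a known formula or hypothesis whose construction does not involve the merging bits of $I_t$. The probability that its shuttle values at the side 1 levels in $F\cap I_t$ equal those bits is at most $2^{-\kappa}$. The probability that these bits form a monotone sequence is at most $(2k+2)2^{-\kappa}$.

For large $C$, with probability at least $1-1/(2d)$, none of these coincidences occurs for any $t$ or any such formula. Assume this, together with the event of Claim 3.

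Say that a formula *displays* $I_t$ if it matches the merging bits on $F\cap I_t$. Thus a formula can display $I_t$ only if its construction involves those bits. For $i\le3$, the lesson $E_i$ displays $I_1,\dots,I_{2i}$. For $i\ge4$, it displays $I_7,\dots,I_{2i}$.

**Claim 4.** *The lessons $E_1,\dots,E_6$ are isolated.*

*Proof.* Write $E_i=E\wedge T_i$, where $E$ is the predecessor given in A.2.3. Let $R$ consist of the shuttle histories of side 1 outside $I_{2i-1}\cup I_{2i}$, together with those of side 0 if $i\notin\{3,6\}$. On $R$, the formula $T_i$ and its partial conjunctions are true, and $E_i=E$.

The set $R$ contains a run of consecutive levels on which $E$ is not monotone. For $i\notin\{3,6\}$, take side 0, where $E=E_0$. For $i=3$ take $I_1$, and for $i=6$ take $I_7$.

A hypothesis that agrees with $E_i$ on the tests displays both $I_{2i-1}$ and $I_{2i}$. The only known formulas involving these bits are $T_i$ and its partial conjunctions, and each partial conjunction involves only one of the intervals. So either both operands are partial conjunctions, or one operand is $T_i$.

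In the first case, the hypothesis is constant on the run. In the second case, every template except conjunction is constant or monotone on the run, since $T_i$ is true throughout it. For $T_i\,\mathcal U\,Y$ this follows from (1). The hypothesis is therefore the conjunction of $T_i$ with a known formula $Y$ that agrees with $E$ on $R$. It remains to show that $Y$ is $E$.

If $i\notin\{3,6\}$, then $Y$ agrees with $E_0$ on the shuttle histories of side 0. By Claim 3, it is one of the lessons $E_0,E_1,E_2,E_4$ taught so far.

- For $i=1$, only $E_0$ is available.
- For $i=2$, only $E_1$ displays $I_1$.
- For $i=4$, only $E_0$ fails to display $I_1$.
- For $i=5$, only $E_4$ displays $I_7$.

In each case the interval used lies in $R$.

If $i\in\{3,6\}$, then $E$ displays four intervals contained in $R$. No other known formula involves the bits of all four. ∎

At most four lessons remain. Each of $G$, $G\vee E_3$, and $(G\vee E_3)\vee E_6$ is the conjunction or disjunction of the two preceding lessons, and the later of those two is isolated. If both the conjunction and the disjunction survive, the two preceding lessons agree on all tests. They are then equivalent by isolation, and so are their conjunction and disjunction. The choice rule is therefore correct in these three rounds.

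In the optional last round, the preceding lessons are $E_6$ and a formula equivalent to $\Psi$. Their conjunction and disjunction are both true on the shuttle histories of $F\cap I_1$, where $\neg\Psi$ is false. Neither survives, so the rule selects the negation.

There are $O(d)$ gate lessons, all well separated, and $O(\sqrt d\log d)$ other lessons. The construction only evaluates $\Phi^*$ on shuttle histories, draws random bits, and lists template applications. It runs in polynomial time and fails with probability at most $1/d$. This proves Lemma 2. ∎

### A.3 Proof of Theorem 3

Fix a curriculum given by Lemma 2. Suppose inductively that each formula learned so far is equivalent to the corresponding lesson. Templates respect equivalence, so the agent's hypotheses are, position by position, equivalent to those considered in Lemma 2. By Theorem 1 and Lemma 2, the next learned formula is equivalent to the next lesson. In particular, the output is equivalent to $\Phi^*$.

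The number of steps is
$$O(d)\cdot O(n+\log d)+O(\sqrt d\log d)\cdot O((n+1)\log^2d)=O(d(n+\log d)).$$

The agent stores formulas with shared subformulas, together with their values on all suffixes of tests. In each round it evaluates $O(d^2)$ hypotheses by a backward scan of each test, which takes polynomial time. The number and lengths of the tests, the length of the primer, and the required $C$ are all bounded polynomially in the size of $M$.

For random errors, run the algorithm with $n=\Theta(\log(d/\delta))$, chosen so that $n\ge\Delta$. Repeat every episode an odd number $t$ of times, and take each answer to be the majority of its $t$ signals.

Call the sweeps of one round, or the answers of one vote, a *batch*. The proof of Theorem 1 needs only that each batch has at most $n$ wrong answers. A batch has at most $C'n$ answers, for a constant $C'$.

If $n$ specified answers are all wrong, at least half of their $nt$ signals are wrong. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-nt(1-2\eta)^2/2)$, conditionally on everything before the batch. There are at most $2^{C'n}$ sets of answers. For a suitable $t=O((1-2\eta)^{-2})$, a batch therefore fails with probability at most $2^{-n}$.

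There are $O(d)$ batches up to the first failure. The total failure probability is thus at most $\delta$, and the cost is $O(td(n+\log d))$, as claimed. ∎

### A.4 Proof of Theorem 4

Take a star with a hub and outer states $1,\dots,\ell+2$. The agent can wait or move along an edge. Proposition $q_i$ holds only at outer state $i$, and proposition $o$ holds everywhere. Put $W_i=q_{i+1}\vee\dots\vee q_{\ell+2}$ and
$$\xi=\Diamond q_{\ell+1}\wedge\Diamond q_{\ell+2}\wedge\bigwedge_{i=1}^{\ell}\Box\neg\Big(W_i\wedge\big(W_i\,\mathcal U\,(\neg W_{i-1}\wedge(\neg W_{i-1}\,\mathcal U\,W_i))\big)\Big).$$
This formula has size $O(\ell)$ and length $O(\ell^2)$.

A *visit* is a maximal stay at an outer state. Since the hub separates visits, the conjunct indexed by $i$ says that a visit to $i$ lies between any two visits to states numbered above $i$.

In a history satisfying $\xi$, let $b_i$ count the visits to states numbered above $i$. Then $b_\ell\ge2$ and $b_{i-1}\ge2b_i-1$, so $b_0\ge2^\ell+1$.

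Such a history exists. Start with the sequence $\ell+1,\ell+2$. For $i=\ell,\dots,1$, insert $i$ between all adjacent terms. Finally insert the hub between all adjacent terms.

The two missions are $\Box o\wedge\neg\xi$ and $\Box o\vee\neg\xi\equiv\Box o$. After fewer than $2^\ell$ steps, the history satisfies both, and waiting keeps them satisfied. Every action in such an episode has value 1 for both missions and is approved.

Their optimal behavior differs. The last move of a shortest history satisfying $\xi$ is optimal for the second mission. For the first it has value at most $\gamma$, whereas waiting has value 1.

Both $\Box o$ and $\neg\xi$ are temporal. Case 2 in the proof of Lemma 2 of [12] teaches these two formulas and then applies $\wedge$ or $\vee$. The decompositions thus differ only in the last lesson. An agent with short episodes has the same output distribution for both missions, and no output is correct for both. ∎

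### A.5 Proof of Theorem 5

Take a star with two outer states, numbered 0 and 1, with waiting allowed. Let $p$ hold only at the hub and $q$ only at outer state 1. Encode a bit string $b_1\dots b_{2\ell}$ by the history
$$\text{hub},\,b_1,\,\text{hub},\,b_2,\,\dots,\,\text{hub},\,b_{2\ell}.$$
Define
$$\beta_1=p\,\mathcal U\,q,\qquad \beta_{i+1}=p\,\mathcal U\,\big(\neg p\wedge(\neg p\,\mathcal U\,(p\wedge\beta_i))\big).$$
On the encoding, $\beta_i$ has value $b_i$. For each permutation $\rho$ of $\{1,\dots,\ell\}$, consider the mission
$$\Phi_\rho=\bigvee_{i=1}^{\ell}(\beta_i\wedge\beta_{\ell+\rho(i)}).$$
It has size $O(\ell)$, so we may take $\ell=\Omega(d)$. The string with ones exactly at positions $i$ and $\ell+j$ satisfies $\Phi_\rho$ if and only if $\rho(i)=j$. These $\ell!$ missions are therefore pairwise inequivalent. By Remark 1, they also differ in the actions they approve.

By averaging, we can fix all random choices so that at least $\ell!/2$ of these missions are learned within $N$ steps. Every round contains a step, so the agent's output is then determined by its string of feedback signals. There are fewer than $2^{N+1}$ such strings of length at most $N$. Hence $2^{N+1}\ge\ell!/2$, and $N=\Omega(d\log d)$. ∎
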